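# When Graph and Features Cooperate: A Sharp 7/10 Law for Weak Recovery on Sparse XOR-CSBM with Strong Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In the XOR Contextual Stochastic Block Model (XOR-CSBM), labels are predicted from a graph and from node features. We determine when these two sources can be useless separately but useful together, if the feature directions are unknown. We assume bounded average degree, feature strength $\theta\to\infty$, and $N\theta^4/(4d)\to\tau$, for $N$ nodes in dimension $d$. Let $\lambda$ be the Kesten–Stigum ratio of the graph and $\kappa$ its edge contrast. If $\kappa^2\le 7/10$, weak recovery is possible exactly when $\max(\lambda,\tau)>1$. The lower bound covers every estimator, even with $o(N)$ training labels. If $\kappa^2>7/10$, weak recovery is also possible at some $\lambda,\tau<1$, although polynomial tests of degree $o(N)$ have bounded advantage there.

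## 1. Introduction

Graph Convolutional Networks (GCNs) are designed to combine a graph with node features. Inagaki, Braun and Imaizumi [9] studied this on XOR-CSBM. They showed that population gradient descent finds the two hidden feature directions. They then gave a perfect recovery condition that is the sum of a graph term and a feature term. Their training uses an unlimited supply of labelled graphs.

We ask how much of this advantage survives when the directions must be learned from one sparse graph with few labels or none. We work with strong features, $\theta\to\infty$, which includes the scaling $\theta^2=c\log N$ of [9]. The graph alone beats chance exactly when $\lambda>1$, and the features alone do so exactly when $\tau>1$. We say that the sources *cooperate* if together they beat chance while $\lambda,\tau\le1$.

The answer depends on the edge contrast $\kappa=(\alpha-\beta)/(\alpha+\beta)$, where $\alpha$ and $\beta$ are the edge probabilities within and across classes. We prove three results in this regime.

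- **A lower bound.** For $\kappa^2\le7/10$ the sources never cooperate. In particular, they never do at average degree at least $10/7$.
- **A matching example.** For every $\kappa^2\in(7/10,1)$ they cooperate when $\lambda$ and $\tau$ are slightly below $1$.
- **Evidence of a computational gap.** For all $\lambda,\tau<1$, polynomials of degree $o(N)$ have bounded advantage in testing the model against noise.

### 1.1. Related Work

**XOR-CSBM.** The model was used in [2] to study graph convolutions and in [9] to study training. Exact recovery with known attribute laws is treated in general in [5]. The feature term in [9] should read $c/4$ in place of $c/2$: opposite-class means are $\sqrt2\,\theta$ apart, so a single feature vector has Bayes error $N^{-c/4+o(1)}$. We do not use that threshold.

**Weak recovery with features.** When the feature means are linear in the label, the two signal-to-noise ratios add, and the threshold has the form $\lambda+\tau=1$ ([4], [13]). See [7] for several graph layers. A hard phase for exact recovery was predicted in a different nonlinear model in [6].

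**Critical degrees.** XOR features have four clusters, and four is the marginal number of states for the Kesten–Stigum bound. For the disassortative four-community block model, moment expansions predict a critical degree near $22.27$ [20]. Mossel, Sly and Sohn [18] proved tightness of the bound at large degree, and non-tightness on trees below the predicted degree. They left its sharpness open. The ferromagnetic tree problem was settled by computer verification in [19]. Our local expansion follows the method of [18] and [20]. The main new step is a global inequality, checkable by hand, which shows that the locally predicted critical degree of our model is exact.

**Tools.** We borrow the pinning lemma [15] and its use in cavity arguments [3]. We also use additivity of the symmetrized divergence on trees [11], Guerra-type interpolation as in [10], and the low-degree calculations of [1] and [12].

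### 1.2. Notation

Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\preceq$ for the semidefinite order and $\le_{\rm cx}$ for the convex order. Brackets $\langle\cdot\rangle$ denote a posterior average. Inside them, a prime marks an independent posterior sample.

## 2. Setup

### 2.1. XOR-CSBM

**Definition 1 (XOR-CSBM)** *Let $\boldsymbol\mu_1,\boldsymbol\mu_{-1}\in\mathbb R^d$ be orthonormal, and put $\boldsymbol V=2^{-1/2}[\boldsymbol\mu_1+\boldsymbol\mu_{-1},\ \boldsymbol\mu_1-\boldsymbol\mu_{-1}]$. Draw the rows $\boldsymbol z_i=(u_i,v_i)$ of $\boldsymbol Z\in\{\pm1\}^{N\times2}$ independently and uniformly. The labels are $y_i=u_iv_i$, and the features are the rows of*
$$\boldsymbol X=\tfrac{\theta}{\sqrt2}\boldsymbol Z\boldsymbol V^\top+\boldsymbol W,$$
*where $\boldsymbol W$ has independent standard Gaussian entries. Given $\boldsymbol Z$ and $\boldsymbol X$, the graph $\boldsymbol A$ contains each edge $ij$ independently, with probability $\alpha$ if $y_i=y_j$ and $\beta$ otherwise.*

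A node with label $y$ has feature mean $\pm\theta\boldsymbol\mu_y$, so this is the model of [9].

### 2.2. Problem Settings

**Assumption 1** *The pair $(\boldsymbol\mu_1,\boldsymbol\mu_{-1})$ is uniformly random and unobserved. We have $\alpha=a/N$ and $\beta=b/N$ for fixed distinct $a,b>0$. As $N\to\infty$, we have $\theta\to\infty$ and $N\theta^4/(4d)\to\tau\in(0,\infty)$.*

The average degree, edge contrast and Kesten–Stigum ratio are
$$\Delta=\frac{a+b}2,\qquad \kappa=\frac{a-b}{a+b},\qquad \lambda=\Delta\kappa^2 .$$

**Definition 2 (Weak Recovery)** *Weak recovery is possible if some estimator $\hat{\boldsymbol y}(\boldsymbol X,\boldsymbol A)\in\{\pm1\}^N$ has $\liminf_N\mathbb E|\hat{\boldsymbol y}^\top\boldsymbol y|/N>0$. It is impossible if $\mathbb E|\hat{\boldsymbol y}^\top\boldsymbol y|/N\to0$ for every estimator.*

Estimators may be randomized and may know $a,b,\theta$. From $\boldsymbol A$ alone, weak recovery is possible if $\lambda>1$ ([14], [17]) and impossible if $\lambda\le1$ [16].

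## 3. Limits of Cooperation between Graph and Features

**Theorem 3** *Under Assumption 1 the following hold.*

*(i) If $\max(\lambda,\tau)>1$, weak recovery is possible.*

*(ii) If $\max(\lambda,\tau)\le1$ and $\kappa^2\le7/10$, weak recovery is impossible. This remains true given the labels of $o(N)$ nodes chosen independently of the data.*

*(iii) Every point $(a,b,\tau)$ with $\lambda=\tau=1$ and $\kappa^2>7/10$ has a neighborhood in which weak recovery is possible.*

Part (ii) applies to GCNs of any depth, however they are trained on this data. It also shows that $\boldsymbol X$ alone is useless for $\tau\le1$, because the law of $(\boldsymbol X,\boldsymbol y)$ does not depend on $\kappa$. Each neighborhood in (iii) therefore contains points where both sources are useless separately.

Since $\lambda=\Delta\kappa^2$, the theorem also identifies a critical degree.

**Corollary 4** *Under Assumption 1, if $\Delta\ge10/7$, weak recovery is possible exactly when $\max(\lambda,\tau)>1$. For every $\Delta\in(1,10/7)$, it is possible at some parameters with $\lambda,\tau<1$.*

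The estimator behind (iii) is a posterior sample, and the next result suggests that no efficient one exists when $\lambda,\tau<1$. Under the null law $\mathbb P_0$, let $\boldsymbol A$ have independent edges of probability $\Delta/N$, and let $\boldsymbol X$ be an independent standard Gaussian matrix.

**Theorem 5** *Under Assumption 1, let $\max(\lambda,\tau)<1$ and $D=o(N)$. There is a constant $C$ such that, for large $N$, every polynomial $f(\boldsymbol X,\boldsymbol A)$ of degree at most $D$ satisfies $|\mathbb Ef|\le C(\mathbb E_0f^2)^{1/2}$.*

Theorem 5 concerns testing. It is the customary evidence of hardness [12], and does not prove that recovery is hard.

Appendix A explains the constant $7/10$ and derives Theorem 3 from four statements, which are proved in Appendices B–D. Appendix E proves Theorem 5.

## 4. Conclusion

On sparse XOR-CSBM with strong features of unknown direction, the graph and the features can cooperate exactly when $\kappa^2>7/10$. We have not located the full recovery boundary for $\kappa^2>7/10$, and we have not treated bounded $\theta$.

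## References

[1] A. Bandeira, J. Banks, D. Kunisky, C. Moore, A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*, 2021.

[2] A. Baranwal, K. Fountoulakis, A. Jagannath. Effects of graph convolutions in multi-layer networks. *ICLR*, 2023.

[3] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.

[4] Y. Deshpande, A. Montanari, E. Mossel, S. Sen. Contextual stochastic block models. arXiv:1807.09596.

[5] M. Dreveton, F. Fernandes, D. Figueiredo. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. arXiv:2310.19854.

[6] O. Duranthon, L. Zdeborová. Neural-prior stochastic block model. arXiv:2303.09995.

[7] S. Gong, D. Huang, Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

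[8] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[9] Z. Inagaki, G. Braun, M. Imaizumi. Dynamics of nonlinear feature learning in two-layer GCNs on XOR-CSBM.

[10] F. Krzakala, J. Xu, L. Zdeborová. Mutual information in rank-one matrix estimation. *ITW*, 2016.

[11] C. Külske, M. Formentin. A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton–Watson trees. *Electron. Commun. Probab.*, 2009.

[12] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

[13] C. Lu, S. Sen. Contextual stochastic block model: sharp thresholds and contiguity. arXiv:2011.09841.

[14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[15] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

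[16] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields*, 2015.

[17] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

[18] E. Mossel, A. Sly, Y. Sohn. Exact phase transitions for stochastic block models and reconstruction on trees. arXiv:2212.03362.

[19] OpenAI. The reconstruction threshold for the ferromagnetic four-state Potts model. Preprint, github.com/openai/math, 2026.

[20] F. Ricci-Tersenghi, G. Semerjian, L. Zdeborová. Typology of phase transitions in Bayesian inference problems. arXiv:1806.11013.

## Appendix A. Reduction to a Single Node

### A.1. Key Insight

**Gaussian directions.** Put $\sigma^2=\theta^2/(2d)$ and let $\boldsymbol U\in\mathbb R^{d\times2}$ be standard Gaussian. In Appendices A–D we use the model
$$\boldsymbol X=\sigma\boldsymbol Z\boldsymbol U^\top+\boldsymbol W,\qquad \delta:=N\sigma^2\to0,\qquad Nd\sigma^4\to\tau. \tag{1}$$
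Note that $N/d\to0$.

To justify this change, write $\boldsymbol U=\sqrt d\,\boldsymbol V\boldsymbol P$, where $\boldsymbol P=(\boldsymbol U^\top\boldsymbol U/d)^{1/2}$ is independent of the uniform frame $\boldsymbol V$. Since $\mathbb E\|\boldsymbol P-\boldsymbol I\|^2=O(1/d)$, the two mean matrices have expected squared distance $O(\delta)$. The two laws of $(\boldsymbol Z,\boldsymbol X,\boldsymbol A)$ are therefore $o(1)$ apart in total variation.

**The single-node experiment.** Let $\boldsymbol R\succeq0$ be a $2\times2$ matrix and $\nu$ a law on $[-1,1]$. In the experiment $\mathcal E(\boldsymbol R,\nu)$, the vector $\boldsymbol z=(u,v)$ is uniform on $\{\pm1\}^2$ and $y=uv$. We make two conditionally independent observations:

- the vector $\boldsymbol R^{1/2}\boldsymbol z+\mathcal N(0,\boldsymbol I_2)$;
- a Poisson process on $[-1,1]$ with intensity $\Delta(1+\kappa yt)\nu(dt)$.

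Let $\hat{\boldsymbol z},\hat y$ be the posterior means. Put $\mathsf Q(\boldsymbol R,\nu)=\mathbb E\hat{\boldsymbol z}\hat{\boldsymbol z}^\top$, and let $\mathsf L(\boldsymbol R,\nu)$ be the law of $\hat y$. Since $|\kappa|<1$, Bayes' formula shows that both are continuous in $(\boldsymbol R,\nu,a,b)$, with the weak topology on laws.

Both maps are also monotone. If $\boldsymbol R\preceq\boldsymbol R'$ and $\nu\le_{\rm cx}\nu'$, then $\mathcal E(\boldsymbol R,\nu)$ can be simulated from $\mathcal E(\boldsymbol R',\nu')$. For the Gaussian part, apply a contraction and add noise. For the Poisson part, take a coupling with $\mathbb E[t'\mid t]=t$, and replace each point $t'$ by a sample of $t$ given $t'$. Jensen's inequality now gives monotonicity of $\mathsf Q$ in $\preceq$ and of $\mathsf L$ in $\le_{\rm cx}$.

If $\nu$ is symmetric, so is $\mathsf L(r\boldsymbol I,\nu)$, and $\mathsf Q(r\boldsymbol I,\nu)=m(r,\nu)\boldsymbol I$ for a scalar $m$. We call a symmetric $\nu$ **$r$-stationary** if $\mathsf L(r\boldsymbol I,\nu)=\nu$.

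Informally, feature information $r$ about $u$ and $v$ gives information $r^2$ about $y$. A critical graph amplifies $r^2$ to about $r$, and this feeds back into $u=vy$. The feedback exactly cancels the second-order saturation of the feature channel. The third order therefore decides whether $m$ exceeds $r$ near zero.

**Proposition 6** *Fix $\lambda=1$ and $\kappa^2>7/10$. As $r\downarrow0$, uniformly over $r$-stationary $\nu$,*
$$m(r,\nu)\ge r+\frac{10\kappa^2-7}{2(1-\kappa^2)}\,r^3-O(r^4).$$

The converse holds for all $r$, not only near zero.

**Proposition 7** *Let $\lambda\le1$ and $\kappa^2\le7/10$, and let $\nu$ be $r$-stationary. If $r>0$, then $m(r,\nu)<r$. If $r=0$, then $\nu=\delta_0$.*

Two lemmas connect these facts to the graph. Let $\mathcal D_\ell=(\boldsymbol X,\boldsymbol A,\boldsymbol z_1,\dots,\boldsymbol z_\ell)$.

**Lemma 8** *In model (1), let $\ell_0,K=o(N)$ with $K\to\infty$. There is $\ell\in[\ell_0,\ell_0+K]$ such that the posterior given $\mathcal D_\ell$ has the following properties.*

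*(a) For all $f,h:\{\pm1\}^2\to\mathbb R$, the posterior covariances satisfy $N^{-2}\sum_{i,j}\mathbb E|\mathrm{Cov}(f(\boldsymbol z_i),h(\boldsymbol z_j))|\to0$.*

*(b) Put $\boldsymbol Q_N=N^{-1}\sum_i\langle\boldsymbol z_i\rangle\langle\boldsymbol z_i\rangle^\top$ and $\nu_N=N^{-1}\sum_i\delta_{\langle y_i\rangle}$. Every subsequential limit in law $(\boldsymbol Q,\nu)$ satisfies, almost surely,*
$$\boldsymbol Q=\mathsf Q(\tau\boldsymbol Q,\nu),\qquad \nu=\mathsf L(\tau\boldsymbol Q,\nu). \tag{2}$$

For fixed $r$, start from $\delta_0$ and apply $\mathsf L(r\boldsymbol I,\cdot)$ a total of $n$ times. Let $m_n(r)$ be the value of $m(r,\cdot)$ at the resulting law. Let $q(t)$ be the largest solution in $[0,1]$ of $q=m_0(tq)$.

**Lemma 9** *In model (1), weak recovery is possible if, for some $n\ge0$ and $r>0$,*
$$\int_0^r m_n(t)\,dt-\frac{r^2}{2\tau}>\frac14\int_0^\tau q(t)^2\,dt. \tag{3}$$

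### A.2. Proof of Theorem 3

Lemma 10 below gives $m_0(r)\le1-e^{-r}$ and $m_0(r)=r-r^2+O(r^3)$. Hence $q(t)=0$ for $t\le1$, and $q(t)\le(1+o(1))(t-1)$ as $t\downarrow1$.

**Proof of (i).** The case $\lambda>1$ is the result of [14] and [17]. If $\tau>1$, discard columns of $\boldsymbol X$ so that $\tau=1+\epsilon$ with $\epsilon$ small. Take $n=0$ and $r=\epsilon$ in (3). The left side is $\epsilon^3/6+O(\epsilon^4)$, and the right side is at most $(1+o(1))\epsilon^3/12$. So Lemma 9 applies. With $n=0$, its proof is unchanged if the graph is omitted, so $\boldsymbol X$ alone suffices. ∎

**Proof of (ii).** By exchangeability, assume that the labelled nodes are $1,\dots,\ell_0$. Apply Lemma 8 and let $(\boldsymbol Q,\nu)$ solve (2). Define
$$r_0=1,\quad \nu_0=\tfrac12(\delta_1+\delta_{-1}),\qquad r_{n+1}=m(r_n,\nu_n),\quad \nu_{n+1}=\mathsf L(r_n\boldsymbol I,\nu_n).$$
By (2), $\boldsymbol Q\preceq\boldsymbol I$ and $\nu$ is centered. Monotonicity and $\tau\le1$ then give $\boldsymbol Q\preceq r_n\boldsymbol I$ and $\nu\le_{\rm cx}\nu_n$ for all $n$.

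The sequence $(r_n,\nu_n)$ decreases. Its limit has $\nu_\infty$ $r_\infty$-stationary and $m(r_\infty,\nu_\infty)=r_\infty$. Proposition 7 forces $r_\infty=0$ and $\nu_\infty=\delta_0$, so $\nu=\delta_0$. By Lemma 8(a), every estimator based on $\mathcal D_\ell$ satisfies
$$\mathbb E(\hat{\boldsymbol y}^\top\boldsymbol y/N)^2\le N^{-2}\sum_{i,j}\mathbb E|\langle y_iy_j\rangle|\to0 .\qquad∎$$

**Proof of (iii).** For fixed $t$, the iterates of $\delta_0$ increase to a $t$-stationary law. By Proposition 6, there is $r>0$ such that $\lim_n m_n(t)>t$ on $(0,r]$. Monotone convergence gives (3) at $\lambda=\tau=1$ for some finite $n$. Both sides of (3) are continuous in $(a,b,\tau)$, so it holds in a neighborhood. ∎

## Appendix B. Analysis of the Fixed Points

### B.1. Moment Relations

Let $\xi,\xi'$ be symmetrically distributed posterior means of one uniform sign, from conditionally independent observations. Their joint law has density $1+\xi\xi'$ with respect to the product law. The combined posterior mean is $\xi\oplus\xi'=(\xi+\xi')/(1+\xi\xi')$. Thus $g=\xi^2$ and $T=\xi'^2$ are independent. Writing $g_+=(\xi\oplus\xi')^2$ and averaging over signs gives
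$$\mathbb E[g_+\mid g,T]=g+\frac{T(1-g)^2}{1-gT},\qquad \mathbb E[(1-g_+)^2\mid g,T]=\frac{(1-g)^2(1-T)^2(1+3gT)}{(1-gT)^3}. \tag{4}$$
By convexity in $T\in[0,1]$,
$$(1-g)^2(1+gT)\le\frac{(1-g)^2}{1-gT}\le 1-g-(1-T)g(1-g). \tag{5}$$

Now consider $\mathcal E(r\boldsymbol I,\nu)$ with $\nu$ symmetric. Let $\xi_u,\xi_v$ be the posterior means of $u,v$ from their Gaussian coordinates. Let $\gamma$ be the posterior mean of $y$ from the Poisson process. Then $\hat u=\xi_u\oplus(\xi_v\gamma)$ and $\hat y=\gamma\oplus(\xi_u\xi_v)$. Write
$$x_j=\mathbb E\xi_u^{2j},\quad G_j=\mathbb E\gamma^{2j},\quad M_j=\int t^{2j}d\nu,\qquad x=x_1=m_0(r),\quad G=G_1,\quad H=G-G_2 .$$
From (4), (5) and $G_2\le G$,
$$(1-2x)xG\le m(r,\nu)-x\le G\,[\,x(1-x)-(x-x_2)^2\,]. \tag{6}$$
If $\nu$ is $r$-stationary, then $M_1=\mathbb E\hat y^2$, and in the same way
$$x^2(1-G)^2\le M_1-G\le x^2(1-G)-H(x^2-x_2^2). \tag{7}$$

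The quantity $\mathbb E[\xi\operatorname{artanh}\xi]=\sum_{j\ge1}\mathbb E\xi^{2j}/(2j-1)$ is half an expected log-likelihood ratio. It is therefore additive under $\oplus$, and it equals $r$ for $\xi_u$. The Poisson process has $\Delta$ points on average, and a point $t$ has posterior mean $\kappa t$. For $r$-stationary $\nu$ we obtain
$$\sum_{j\ge1}\frac{1-\lambda\kappa^{2j-2}}{2j-1}M_j=\sum_{j\ge1}\frac{x_j^2}{2j-1}\le x^2+x_2(r-x). \tag{8}$$
The subtracted series is finite because $|\kappa|<1$.

We use the following lemma, proved in Section B.4.

**Lemma 10** *Let $\nu$ be symmetric with $M_1>0$. Put $\rho=\lambda M_1$ and $\vartheta=\kappa^2M_2/M_1$. Let $0\le k\le1-\vartheta$ and $\omega=(1+k^2)/2$.*

*(a) We have $\rho-\rho^2\le G\le1-e^{-\rho}$ and $H\ge kG-3G^2$.*

*(b) If $G\le2/3$, then $\rho-G\ge\omega(G^2-G^3)+\omega^2(\frac43G^3-3G^4+\frac95G^5)$.*

*(c) If $\kappa$ is fixed, $\rho\to0$ and $\vartheta=O(\rho)$, then*
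$$G_2=\vartheta\rho+3\rho^2+O(\rho^3),\qquad G=\rho-(1-\vartheta)\rho^2+\tfrac53\rho^3+O(\rho^4).$$

*(d) Parts (a)–(c) also hold with $(x,x_2,r,0)$ in place of $(G,G_2,\rho,\vartheta)$. Moreover, $0<dx/dr\le1-x$.*

In particular, $x_2\le3x^2$ and $r=x+x^2+\frac13x^3+O(x^4)$.

If $\lambda\le1$ and $\nu$ is $r$-stationary, then (a) and (7) give $-\log(1-G)-G\le x^2(1-G)$. Hence
$$G^2(1+\tfrac23G)\le2x^2(1-G). \tag{9}$$
This also holds when $M_1=0$, since then $G=0$.

### B.2. Proof of Proposition 6

Here $\rho=M_1$. By (7) and (9), $\rho=O(x)$. Also $x^2(1-G)^2\le\rho-G\le\rho^2$, so $\rho\asymp x$. By (8), $M_2=O(x^2)$. Hence $\vartheta=O(\rho)$ and Lemma 10(c) applies.

Jensen's inequality gives $M_2\ge G_2=\kappa^2M_2+3\rho^2+O(\rho^3)$. With $h=\kappa^2/(1-\kappa^2)>7/3$, this says $\vartheta\ge3h\rho-O(\rho^2)$. Then (7) gives
$$x^2(1-2\rho)\le\rho-G\le\rho^2-(3h+\tfrac53)\rho^3+O(\rho^4).$$
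It follows that $\rho\ge x+(\frac32h-\frac16)x^2-O(x^3)$, and so
$$G\ge\rho-\rho^2\ge x+(\tfrac32h-\tfrac76)x^2-O(x^3).$$
By (6), $m\ge x+x^2+(\frac32h-\frac{19}6)x^3-O(x^4)$. Subtracting the expansion of $r$ gives $m-r\ge(\frac32h-\frac72)x^3-O(x^4)$, which is the claim. ∎

### B.3. Proof of Proposition 7

If $r=0$, then (9) and (7) give $G=M_1=0$. Now let $r>0$, and suppose for a contradiction that $m(r,\nu)\ge r$. Put $S=G/x$. By (6) and $x_2\le3x^2$,
$$r-x\le xG\,[\,1-x-x(1-3x)_+^2\,]. \tag{10}$$
For $x\le1/3$, Lemma 10(b),(d) with $k=1$ then gives $S\ge P_1/P_2$, where
$$P_1=1+\tfrac13x-3x^2+\tfrac95x^3,\qquad P_2=1-2x+6x^2-9x^3>0 .$$

**Step 1: $x<1/6$ and $G<1/5$.** The inequalities $S\ge6/5$ and $G\ge1/5$ cannot both hold, since (9) would give $\frac{36}{25}\cdot\frac{17}{15}\le\frac85$.

For $1/6\le x\le1/3$,
$$360\,(P_1-\tfrac65P_2)=11+(6x-1)(756x^2-486x+83)>0,$$
because the quadratic has negative discriminant. So $S\ge6/5$ in this range.

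At $x=1/3$, the same inequality shows $r-x\ge\frac65x^2(1-x)$. For $x\ge1/3$, the left side has $x$-derivative at least $x/(1-x)\ge1/2$, while the right side has derivative at most $2/5$. By (10), $S\ge6/5$ here too.

Thus $x\ge1/6$ would imply both forbidden inequalities, so $x<1/6$. Then $G\ge1/5$ would imply both as well.

**Step 2: a lower bound on $S$.** We have
$$P_1-(1+\tfrac73x-6x^2)P_2=x^2(\tfrac53-\tfrac{76}5x+57x^2-54x^3)\ge x^2(\tfrac53-\tfrac{76}5x+48x^2)>0 .$$
Hence $S\ge1+\frac73x-6x^2$. For $x<1/6$ this implies
$$S\ge1+\tfrac43x,\qquad S^2\ge1+\tfrac{14}3x-\tfrac{21}2x^2. \tag{11}$$

**Step 3: an upper bound on $\vartheta$.** Put $\zeta=M_2/M_1\le1$. Jensen's inequality gives $M_{j+1}\ge M_1\zeta^j$. For all $j\ge1$,
$$1-0.7^j\ge0.1\,(2j+1)\,0.9^{j-1}.$$
For $j\le4$ this is a direct check. For $j\ge5$ the left side exceeds $0.83$, while the right side peaks at $j=9$ with a value below $0.82$.

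By (10), $r-x\le xG\le x/5$. Therefore (8) gives
$$M_1\,\frac{0.1\,\zeta}{1-0.9\,\zeta}\le x^2(1+\tfrac35x).$$
On the other hand, (7) and (11) give
$$M_1\ge x(1+\tfrac43x+\tfrac{16}{25}x)\ge x(1+x)(1+\tfrac35x).$$
Together these yield $\zeta\le10x/(1+10x)$, and hence $\vartheta\le7x/(1+10x)$.

**Step 4: the contradiction.** By Step 3, Lemma 10 applies with $k=(1+3x)/(1+10x)$. Put $J=(1+10x)^2$ and $\Omega=S^2\omega$. Note that $J\omega=1+13x+\frac{109}2x^2$.

Combine Lemma 10(b) with $\rho\le M_1$ and the upper bound in (7), and divide by $x^2$:
$$\Omega\,\omega\,G(\tfrac43-3G)+H(1-9x^2)\le(1-\Omega)(1-G). \tag{12}$$
By (11),
$$J(1-\Omega)\le\tfrac73x-\tfrac{14}3x^2-\tfrac{707}6x^3+\tfrac{2289}4x^4<\tfrac73x .$$
So the right side of (12), multiplied by $J/x$, is less than $7/3$. Since $J\ge\max(1,40x)$, we also get $\Omega\ge\max(1-\frac73x,\ 0.94)$.

Now multiply the left side of (12) by $J/x$. Since $x\le G<1/5$, we have $G(\frac43-3G)\ge x(\frac43-3x)$. The first term is therefore at least
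$$\Omega\,J\omega\,(\tfrac43-3x)\ge\Omega\,(\tfrac43+\tfrac{43}3x).$$
If $x\ge1/12$, this is at least $0.94\cdot\frac{91}{36}>\frac73$, a contradiction.

If $x\le1/12$, it is at least $(1-\frac73x)(\frac43+\frac{43}3x)\ge\frac43$. By (9), $3G\le\frac{17}4x$, so
$$(1+10x)(k-3G)\ge1-\tfrac54x-\tfrac{85}2x^2\ge1-\tfrac{24}5x .$$
Since $H\ge G(k-3G)\ge x(k-3G)$, the second term is at least
$$(1+10x)(1-\tfrac{24}5x)(1-9x^2)\ge(1+\tfrac65x)(1-9x^2)\ge1 .$$
The two terms sum to at least $7/3$, again a contradiction. ∎

### B.4. Proof of Lemma 10

For $0\le s\le\rho$, multiply the Poisson intensity by $s/\rho$. Let $g$ be the squared posterior mean, and regard $G,G_2,H$ as functions of $s$. Let $T$ be independent of $g$ and distributed as $\kappa^2t^2$ under $t^2\nu(dt)/M_1$. Then $\mathbb ET=\vartheta$.

Points arrive at rate $\Delta/\rho$, so
$$\frac{d}{ds}\mathbb E\phi(g)=\mathbb E\,\frac{\phi(g_+)-\phi(g)}T .$$
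Put $p_1=(1-g)/(1-gT)$ and $p_2=(1-T)/(1-gT)$. Both lie in $[0,1]$, and $1-p_2=Tp_1$. From (4),
$$G'=\mathbb E[(1-g)p_1],\qquad H'=\mathbb E[(1-g)\,p_1\,(p_2-g-gp_2-4gp_2^2)]. \tag{13}$$
Using (5) and $p_1p_2\ge1-T-g$, we obtain
$$0<G'\le1-G-kH,\qquad G'\ge1-2G,\qquad H'\ge k(1-G)-7H .$$

**Proof of (a).** The bounds on $G$ follow by integration. Put $\Phi=H-kG+3G^2$, so that $\Phi(0)=0$. It suffices to show that $\Phi'\ge0$ wherever $\Phi<0$. At such a point, $G<k/3$ and $H<kG-3G^2\le k^2/12$.

If $6G\ge k$, then $\Phi'\ge H'\ge\frac23k-\frac7{12}k^2\ge0$. If $6G<k$, then
$$\begin{aligned}\Phi'&\ge6G(1-G)-(7-k^2+6kG)H\\&\ge(1-k)(2-k)(3+k)G+(15-9k^2)G^2+18kG^3\ge0 .\end{aligned}$$

**Proof of (b).** By (a) and $k\le\omega$, we have $G'\le1-w$, where $w=\omega(2G-3G^2)\in[0,1/3]$. Hence $(1+w+w^2)G'\le1$. Integrating over $[0,\rho]$ gives the claim.

**Proof of (c).** By (13), $G_2'=\mathbb E\Psi(g,T)$ for a smooth function $\Psi$ on $[0,1]\times[0,\kappa^2]$. It satisfies $\Psi(0,T)=T$ and $\Psi(g,0)=6g(1-g)^2$. Thus $\Psi=T+6g+O(g^2+gT)$.

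Since $G(s)=s+O(\rho^2)$, we first get $G_2=O(\rho^2)$, and then $G_2(s)=\vartheta s+3s^2+O(\rho^3)$. By (5),
$$G'=1-2G+G_2+\vartheta G+O(\rho^3).$$
This gives $G(s)=s-s^2+O(\rho^3)$, and then $G'=1-2s+2\vartheta s+5s^2+O(\rho^3)$. Integrate once more.

**Proof of (d).** As $r$ grows, the Gaussian posterior mean solves $d\xi=(1-\xi^2)\,dB_r$ for a Brownian motion $B$. Itô's formula gives (13) with $T=0$, so the same proofs apply. ∎

## Appendix C. Proof of Lemma 8

Let $\mathcal D_\ell^-$ be $\mathcal D_\ell$ with node $N$ deleted. We mark its posterior quantities by a minus sign.

**Pinning.** By the chain rule, the informations $I(\boldsymbol z_{\ell+1};\boldsymbol z_{N-1}\mid\mathcal D_\ell)$ sum over $\ell$ to at most $\log4$. The same holds for $\mathcal D_\ell^-$. Choose $\ell\in[\ell_0,\ell_0+K]$ at which both are $O(1/K)$. Exchangeability and Pinsker's inequality give (a) for both posteriors.

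**The law of a new node.** In this step and the next, $\boldsymbol Z,\boldsymbol y,\boldsymbol X$ omit node $N$. Put $\boldsymbol B=\sigma^2\boldsymbol X^\top$. Given $\boldsymbol Z$, the columns of $\boldsymbol X$ are independent with law $\mathcal N(0,\boldsymbol I+\sigma^2\boldsymbol Z\boldsymbol Z^\top)$. Since $\delta\to0$ and $N/d\to0$, the standard Gaussian covariance bound gives $\|N\boldsymbol B^\top\boldsymbol B-\tau\boldsymbol I\|_{\rm op}=o(1)$ with probability $1-o(1)$. We work on this event.

Given $\boldsymbol Z$, $\mathcal D_\ell^-$ and $\boldsymbol z_N=\boldsymbol z$, Gaussian conditioning shows that the feature vector of node $N$ has law
$$\mathcal N\big(\boldsymbol B\boldsymbol Z\boldsymbol\Sigma\boldsymbol z,\ (1+\sigma^2\boldsymbol z^\top\boldsymbol\Sigma\boldsymbol z)\boldsymbol I_d\big),\qquad \boldsymbol\Sigma=(\boldsymbol I+\sigma^2\boldsymbol Z^\top\boldsymbol Z)^{-1}.$$
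Here $\boldsymbol\Sigma=\boldsymbol I+O(\delta)$ and $d\sigma^4\to0$. Let $Y$ consist of the features and edges of node $N$. Uniformly in $\boldsymbol Z$, its conditional law is within $o(1)$ in total variation of
$$\mathcal N(\boldsymbol B\boldsymbol Z\boldsymbol z,\boldsymbol I_d)\otimes\bigotimes_{j<N}\mathrm{Ber}\big(\Delta(1+\kappa y_Ny_j)/N\big). \tag{14}$$

**Replacing samples by means.** Let $L$ be the density of (14) with respect to the null law $\mathbb P_0$. Let $\bar L$ be the same density with $(\boldsymbol Z,\boldsymbol y)$ replaced by $(\langle\boldsymbol Z\rangle_-,\langle\boldsymbol y\rangle_-)$. Uniformly over any two such arrays with entries in $[-1,1]$,
$$\mathbb E_0[LL']=\exp\Big(\frac{\tau}{N}\boldsymbol z^\top\boldsymbol Z^\top\boldsymbol Z'\boldsymbol z+\frac\lambda N\boldsymbol y^\top\boldsymbol y'\Big)+o(1).$$
The exponent is bounded. By (a), replacing one or both posterior samples by their means changes it by $o(1)$ in probability. Expanding the square therefore gives, uniformly over $|f|\le1$,
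$$\mathbb E\,\mathbb E_0\big\langle f(\boldsymbol Z)(L-\bar L)\big\rangle_-^2\to0 .$$

Take $f$ to be the indicator of a value of $\boldsymbol z_i$, for $i<N$. We conclude that the law of $(\boldsymbol z_i,\boldsymbol z_N,Y)$ given $\mathcal D_\ell^-$ is close, in expected total variation, to a product law. In that law, $\boldsymbol z_i$ is independent of $(\boldsymbol z_N,Y)$, and $Y$ has density $\bar L$ given $\boldsymbol z_N$. This has two consequences.

First, adding node $N$ changes each other posterior marginal by $o(1)$ in mean. So $(\boldsymbol Q_N,\nu_N)$ and $(\boldsymbol Q_N^-,\nu_N^-)$ are asymptotically equal.

Second, under $\bar L$ the Gaussian observation is equivalent to that of $\mathcal E(\boldsymbol R,\cdot)$ with
$$\boldsymbol R=\langle\boldsymbol Z\rangle_-^\top\boldsymbol B^\top\boldsymbol B\langle\boldsymbol Z\rangle_-=\tau\boldsymbol Q_N^-+o(1).$$
Replacing the Bernoulli variables by Poisson variables costs $O(1/N)$ in total variation. The marks $\langle y_j\rangle_-$ of the neighbors are then a sufficient statistic for the edges. Thus, given $\mathcal D^-_\ell$, the posterior means of node $N$ asymptotically have their law in $\mathcal E(\tau\boldsymbol Q_N^-,\nu_N^-)$.

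**Closing the equations.** For continuous $\Phi$, exchangeability and $\ell=o(N)$ give
$$\begin{aligned}\mathbb E[\Phi(\boldsymbol Q_N,\nu_N)\boldsymbol Q_N]&=\mathbb E[\Phi(\boldsymbol Q_N,\nu_N)\langle\boldsymbol z_N\rangle\langle\boldsymbol z_N\rangle^\top]+o(1)\\&=\mathbb E[\Phi(\boldsymbol Q_N^-,\nu_N^-)\,\mathsf Q(\tau\boldsymbol Q_N^-,\nu_N^-)]+o(1).\end{aligned}$$
In the limit, $\boldsymbol Q-\mathsf Q(\tau\boldsymbol Q,\nu)$ is orthogonal to every continuous function of $(\boldsymbol Q,\nu)$. It therefore vanishes almost surely. The same argument for each moment of $\nu_N$ gives the second equation in (2). ∎

## Appendix D. Proof of Lemma 9

Let $\langle\cdot\rangle_{j,t}$ be the posterior given $\boldsymbol A$, the first $j$ columns of $\boldsymbol X$, and $\sqrt t\,\boldsymbol Z$ plus independent standard Gaussian noise. Compare these data with the law that keeps $\boldsymbol A$ and replaces everything else by independent standard Gaussians. Let $F(j,t)$ be the Kullback–Leibler divergence from the former law to the latter, divided by $N$. Put $\boldsymbol\Gamma=\boldsymbol Z^\top\boldsymbol Z'/N$.

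**Increments.** The I-MMSE identity [8] and its derivative give
$$\partial_tF=\tfrac12\mathbb E\langle\operatorname{tr}\boldsymbol\Gamma\rangle_{j,t},\qquad \partial_t^2F=\tfrac1{2N}\mathbb E\|\mathrm{Cov}_{j,t}(\operatorname{vec}\boldsymbol Z)\|^2\le2N. \tag{15}$$
Let $L_{\boldsymbol Z}$ be the density of $\mathcal N(0,\boldsymbol I+\sigma^2\boldsymbol Z\boldsymbol Z^\top)$ with respect to $\mathcal N(0,\boldsymbol I)$. It changes at most two variances, each by $O(\delta)$, so $\mathbb E_0|L_{\boldsymbol Z}-1|^3=O(\delta^3)$. Also
$$\mathbb E_0[L_{\boldsymbol Z}L_{\boldsymbol Z'}]=\det(\boldsymbol I-\delta^2\boldsymbol\Gamma\boldsymbol\Gamma^\top)^{-1/2}=1+\tfrac12\delta^2\|\boldsymbol\Gamma\|^2+O(\delta^4).$$
The next column has conditional density $\langle L_{\boldsymbol Z}\rangle_{j,t}$. We apply the chain rule, together with $|(1+w)\log(1+w)-w-w^2/2|\le|w|^3$ for $w\ge-1$. Since $d\delta^2/N\to\tau$, we get, uniformly in $j$ and $t$,
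$$F(j+1,t)-F(j,t)=\frac1d\Big(\frac\tau4\,\mathbb E\langle\|\boldsymbol\Gamma\|^2\rangle_{j,t}+o(1)\Big). \tag{16}$$

**Lower bound.** Move from $(0,r)$ to $(d,0)$ by alternately decreasing $t$ by $r/d$ and adding a column. The total second-order error from (15) is $O(N/d)=o(1)$. For every $2\times2$ matrix,
$$\tfrac\tau4\|\boldsymbol\Gamma\|^2-\tfrac r2\operatorname{tr}\boldsymbol\Gamma\ge-\frac{r^2}{2\tau}.$$
Hence $F(d,0)\ge F(0,r)-r^2/(2\tau)-o(1)$.

The labelled depth-$n$ neighborhood of a node converges in total variation to the Poisson$(\Delta)$ broadcast tree with edge correlation $\kappa$ [16]. On that tree, with Gaussian observations of strength $t$, the posterior mean of the root's $u$ has second moment $m_n(t)$. The same holds for $v$. More data can only increase these moments, so $\partial_tF(0,t)\ge m_n(t)-o(1)$. By Fatou's lemma, $\liminf F(d,0)$ is at least the left side of (3).

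**Upper bound if recovery fails.** Suppose that weak recovery is not possible. A posterior sample is an estimator, so along a subsequence
$$\epsilon_N:=\mathbb E\langle(\boldsymbol y^\top\boldsymbol y'/N)^2\rangle_{d,0}\to0 .$$
Fix $c\in(0,1]$ and keep $\lfloor cd\rfloor$ columns. This is model (1) with parameter $c\tau$, and its mean squared label overlap is at most $\epsilon_N$.

Revealing $\ell$ nodes raises that overlap to at most $2^\ell\sqrt{\epsilon_N}$. To see this, let $\pi_e$ be the posterior probabilities of the $4^\ell$ outcomes, and $o_e\le1$ the corresponding mean squared overlaps. Then $\sum\pi_eo_e\le2^\ell(\sum\pi_e^2o_e)^{1/2}$, and the last sum is at most the mean squared overlap before revealing.

Apply Lemma 8 with $\ell_0=0$ and $K\to\infty$ so slowly that $2^K\sqrt{\epsilon_N}\to0$. Every limit then has $\nu=\delta_0$. By (2), the Gaussian observation in $\mathcal E(c\tau\boldsymbol Q,\delta_0)$ is independent of $y$. This means
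$$\{\pm\boldsymbol Q^{1/2}(1,1)^\top\}=\{\pm\boldsymbol Q^{1/2}(1,-1)^\top\}.$$
So $\boldsymbol Q$ annihilates a coordinate vector. Its remaining diagonal entry solves $q=m_0(c\tau q)$, and hence $\|\boldsymbol Q\|\le q(c\tau)$.

Revealing nodes can only increase $\mathbb E\langle\|\boldsymbol\Gamma\|^2\rangle=N^{-2}\mathbb E\|\langle\boldsymbol Z\boldsymbol Z^\top\rangle\|^2$. After revealing, Lemma 8(a) shows that it equals $\mathbb E\|\boldsymbol Q_N\|^2+o(1)$. Therefore
$$\limsup\mathbb E\langle\|\boldsymbol\Gamma\|^2\rangle_{\lfloor cd\rfloor,0}\le q(c\tau)^2 .$$
Sum (16) from $F(0,0)=0$ and apply the reverse Fatou lemma. Along the subsequence, $\limsup F(d,0)$ is at most the right side of (3). This contradicts the lower bound. ∎

## Appendix E. Proof of Theorem 5

We return to the model of Definition 1. Primes now denote an independent copy of the hidden variables. Put $\lambda_N=\lambda/(1-\Delta/N)$ and
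$$\Xi=\tfrac{\theta^2}2\operatorname{tr}(\boldsymbol V\boldsymbol Z^\top\boldsymbol Z'\boldsymbol V'^\top).$$
Expand in the $\mathbb P_0$-orthonormal basis of Hermite polynomials times products of normalized centered edges. This gives
$$\Lambda:=\sup_{\deg f\le D}\frac{(\mathbb Ef)^2}{\mathbb E_0f^2}=\sum_{j+l\le D}\mathbb E\Big[\frac{\Xi^j}{j!}\,e_l\Big],$$
where $e_l$ is the $l$th elementary symmetric polynomial in the numbers $\lambda_Ny_iy_ky_i'y_k'/N$, $i<k$.

For every monomial $\chi$, the expectation $\mathbb E[\Xi^j\chi(\boldsymbol y)\chi(\boldsymbol y')]$ is a sum of squares. We may therefore add monomials and replace $e_l$ by $\big(\lambda_N(\boldsymbol y^\top\boldsymbol y')^2/(2N)\big)^l/l!$.

Next, $\Xi$ is linear in $\boldsymbol V$, and the polar decomposition in Section A.1 gives $\mathbb E[\boldsymbol U\mid\boldsymbol V]=(1-o(1))\sqrt d\,\boldsymbol V$. Given $\boldsymbol Z,\boldsymbol Z'$, the odd moments of $\Xi$ vanish. Jensen's inequality bounds the even ones:
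$$\frac{\mathbb E[\Xi^{2j}\mid\boldsymbol Z,\boldsymbol Z']}{(2j)!}\le\frac1{j!}\Big(\frac{(\tau+o(1))\|\boldsymbol Z^\top\boldsymbol Z'\|^2}{2N}\Big)^j .$$

Choose $\max(\lambda,\tau)<c<c'<1$. For large $N$ we obtain
$$\Lambda\le\mathbb E\sum_{j\le D}\frac{(cY)^j}{j!},\qquad Y=\frac1{2N}\Big\|\sum_i\boldsymbol w_i\Big\|^2,\qquad \boldsymbol w_i=(u_iu_i',\,u_iv_i',\,v_iu_i',\,v_iv_i',\,y_iy_i').$$
The $\boldsymbol w_i$ are independent, bounded and centered, with identity covariance. Bernstein's inequality on a finite net of the sphere gives $\epsilon,C>0$ such that $\mathbb P(Y>t)\le Ce^{-c't}$ for $t\le\epsilon N$.

The event $Y\le\epsilon N$ therefore contributes $O(1)$. Since $Y\le5N/2$ and $D=o(N)$, its complement contributes at most
$$Ce^{-c'\epsilon N}\sum_{j\le D}\frac{(5N/2)^j}{j!}=e^{-c'\epsilon N+o(N)} .$$
Hence $\Lambda=O(1)$. ∎
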